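# Unitary Branching Programs: Capacity and Efficient Memorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A unitary branching program classifies a string by multiplying unitary matrices selected by its symbols. Experiments have suggested that read-once programs of dimension 3 can fit $2n$ random binary strings of length $n$ without error. In this work, we determine how much data such programs can fit. For every fixed dimension $k$ there is a sharp threshold at $\frac{k^2}{2}n\log_2 n$ strings. Below it, with high probability, every labeling is realized with constant margin. Above it, almost no labeling is realized, even with margin $\exp(-n^{o(1)})$. If $k\ge2$ and the reading order may be chosen, the threshold becomes $(\frac{k^2}{2}+1)n\log_2 n$. Dropping the margin changes these values by a factor of at most two. We obtain the threshold for every alphabet size, number of classes and error rate. We also give a polynomial-time algorithm that fits $\Omega(n\log n)$ random strings in dimension 3, which is optimal up to a constant factor. Finally, we exhibit explicit datasets of $2n$ strings that require dimension $n^{\Omega(1)}$.

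## 1. Introduction

A branching program over a group computes by multiplying group elements, each selected by one symbol of the input. Programs of polynomial length over a fixed non-solvable finite group simulate circuits of logarithmic depth (Barrington, 1989), and so do programs acting on a single qubit (Ablayev et al., 2002). Since the unitary group $U(k)$ is a connected manifold, programs over $U(k)$ can also be trained by continuous optimization. Díaz Andino et al. (2021) developed this observation into a learning framework.

In their experiments, read-once programs of dimension 3 almost always fitted $n$ positive and $n$ negative random strings of length $n$ with no error. They asked for an analytic explanation, and whether constant dimension suffices for every dataset of this size. They also asked for dimension lower bounds that do not assume a gap between the classes. Behind the first two questions lies a basic problem about any learning model: how many examples can it fit, and how many can it fit efficiently? For linear classifiers on $n$ inputs, the classical answer is $2n$ (Cover, 1965).

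In this work, we address this problem for read-once unitary branching programs. Consider programs of dimension $k$ that read strings over $s$ symbols from left to right and assign them to $c$ classes. We show that the number of random strings they can fit has a sharp threshold at

$$\frac{(s-1)k^2}{2}\; n\log_c n .$$

If $k\geq 2$, the freedom to choose the reading order adds $n\log_c n$. Below the threshold, all labelings of a random sample are realized with constant margin. Above it, almost no labeling of any sample is realized, even with margin $\exp(-n^{o(1)})$. We determine the threshold for every error rate as well (Theorem 10). When no margin is required at all, we locate it only within a factor of two. In the setting of the experiments, the threshold is $4.5\,n\log_2 n$, far above $2n$. Each essential real parameter stores $\frac12\log_2 n$ bits.

This order of magnitude can be reached efficiently. We give a greedy algorithm that fits $\Omega(n\log n)$ random binary strings with a read-once program of dimension 3, with no error and with constant margin. If the program must read from left to right, the algorithm fits $\Omega(n\log\log n)$ strings, which is still superlinear in the number of parameters (Theorem 3). For large $n$, this proves the experimental observation in algorithmic form, although our algorithm is not the gradient heuristic used in the experiments. For arbitrary datasets the observation fails, as a short sign-rank argument shows. That argument also gives an exponential dimension lower bound without a gap (Theorem 11).

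The closest earlier results concern related models. Khavari & Rabusseau (2021) determined the VC dimension of tensor-train classifiers of order $n$ up to a factor of $\log n$. Our lower bound shows that this factor is necessary. Caro et al. (2022) proved metric entropy bounds of order $T\log T$ for quantum circuits with $T$ trainable gates. Wang (2026) showed that quantum processes with $n$ steps and bounded memory have *sequential* fat-shattering dimension $\Theta(n\log n)$. That lower bound extracts about $\frac12n\log_2n$ bits from commuting phases, using specially designed, adaptively chosen queries. Superlinear VC dimension is also familiar from neural networks (Bartlett et al., 2019). To our knowledge, neither a sharp threshold nor an efficient algorithm fitting superlinearly many random strings was known for unitary programs.

Our algorithm uses the barrier potential of Batson et al. (2012), in a form close to that of Bansal & Spencer (2020). The upper bound applies Warren's theorem (Warren, 1968) to Taylor polynomials at randomly rounded points. The lower bound combines a second moment computation on $U(k)$ with random subproducts (Erdős & Rényi, 1965) and the squaring argument used for linear covering codes (Cohen, 1983).

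## 2. Read-Once Unitary Branching Programs

We write $[n]=\{1,\dots,n\}$ and $[\![n]\!]=\{0,\dots,n-1\}$. Logarithms are natural unless a base is shown. We denote the operator norm by $\|\cdot\|$ and the Haar probability measure on $U(k)$ by $\mu$. The integers $k\ge1$ and $s,c\ge2$ are fixed, and $n$ tends to infinity. Hidden constants may depend on all fixed parameters. *With high probability* means with probability $1-o(1)$. The standard concentration inequalities we use can be found in Boucheron et al. (2013).

**Programs.** We use the model of Díaz Andino et al. (2021). A read-once program $B$ of dimension $k$, arity $s$ and class size $c$ consists of distinct positions $i_1,\dots,i_l\in[n]$, instructions $A_1,\dots,A_l:[\![s]\!]\to U(k)$, and distinct class matrices $X_0,\dots,X_{c-1}\in U(k)$. Its value on $W\in[\![s]\!]^n$ is

$$value(B,W)=A_1(W[i_1])\cdots A_l(W[i_l]).$$

The class of $W$ is the least $a$ that minimizes $\mathsf{MD}(value(B,W),X_a)$, where

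$$\mathsf{MD}(Y,X)=\sum_{r=1}^k\big|1-(X^*Y)_{rr}\big|^2 .$$

We also apply this formula to matrices that are not unitary. Unread positions can be given identity instructions, and constant factors can be absorbed into neighboring instructions.

**Ordered and Free Programs.** In the *ordered* model, positions are read from left to right. In the *free* model, the order is arbitrary. The models coincide for $k=1$, so we consider the free model only for $k\ge2$. We set

$$\kappa_0=\frac{(s-1)k^2}{2},\qquad \kappa=\begin{cases}\kappa_0&\text{in the ordered model,}\\ \kappa_0+1&\text{in the free model.}\end{cases}$$

### 2.1. Samples and Labelings

A *sample* is a sequence $W_1,\dots,W_m\in[\![s]\!]^n$. It is *random* if the strings are independent and uniform. A *labeling* is a vector $y\in[\![c]\!]^m$. An *$n$-dataset* consists of two disjoint classes, each containing $n$ strings from $\{0,1\}^n$. A uniformly random $n$-dataset is within total variation distance $o(1)$ of a random sample of size $2n$ with a fixed labeling.

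**Error and Margin.** Fix $\rho\in[0,1-1/c)$. A program *fits $y$ with error $\rho$* if it assigns class $y_j$ to $W_j$ for all but at most $\rho m$ indices $j$. It does so *with margin $\delta>0$* if, for all but at most $\rho m$ indices $j$,

$$\mathsf{MD}(value(B,W_j),X_a)\ge \mathsf{MD}(value(B,W_j),X_{y_j})+\delta\quad\text{for all }a\neq y_j.$$

Unlike the gap condition of Díaz Andino et al. (2021), the margin concerns only the sample.

**Hamming Balls.** Let $\mathcal H$ be the set of vectors in $[\![c]\!]^m$ with at most $\rho m$ nonzero entries. By Stirling's formula,

$$|\mathcal H|=c^m e^{-R(\rho)m+O(\log (m+1))},\qquad R(\rho)=\log c+\rho\log\frac{\rho}{c-1}+(1-\rho)\log(1-\rho). \tag{1}$$

Here $R(\rho)>0$, and $R(0)=\log c$.

## 3. Learning Random Datasets Using a Moving Barrier

In this section, $s=c=2$, $k=3$ and $n\le m\le n\log n$. The labeling $y$ is fixed and the sample is random. We build the program one instruction at a time. Each string is represented by a point on a sphere, and the goal is to push all the points above the equator.

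**Turns and Tilts.** We use instructions from $SO(3)$ and the class matrices $X_0=I$ and $X_1=\mathrm{diag}(-1,1,1)$. For real $Y$ we have $\mathsf{MD}(Y,X_1)-\mathsf{MD}(Y,X_0)=4Y_{11}$.

Take the first row of the value of the current program on $W_j$ and multiply it by $(-1)^{y_j}$. Write this unit vector as $(h_j,z_j)\in\mathbb R\times\mathbb C$. If all heights $h_j$ are positive, the program fits $y$ with error $0$ and margin $4\min_j h_j$.

A *turn* by $\varphi$ multiplies $z_j$ by $e^{\mathrm i\varphi}$. A *tilt* by $\alpha$ is the rotation of $(h_j,\operatorname{Re}z_j)$ that changes the height to $h_j\cos\alpha+\operatorname{Re}z_j\sin\alpha$. Both are right multiplications by matrices in $SO(3)$. The program begins with a tilt by $\pi/2$, after which all heights are zero.

**The Barrier.** The *barrier* is the unique number $\beta<\min_jh_j$ such that

$$\sum_{j=1}^m(h_j-\beta)^{-4}=10^4m. \tag{2}$$

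Initially $\beta=-1/10$. We will raise it to $1/10$.

### 3.1. Steps and Menus

Let $\alpha=\gamma\sqrt{(\log n)/m}$, where $\gamma>0$ is a small absolute constant. A *step* first reads two *fresh* positions $i,i'$, used for no other purpose, and turns by $\pi/4+\pi W[i]+(\pi/2)W[i']$. This multiplies the numbers $z_j$ by independent uniform elements $\xi_j$ of $\{(\pm1\pm\mathrm i)/\sqrt2\}$. The step then turns by $\varphi(W)$, for a function $\varphi$ chosen from a *menu*, and tilts by $0$ or $\alpha$.

**Menus in the Ordered Model.** Let $w=\lfloor \log n/(5\log\log n)\rfloor$ and $q=\lfloor\sqrt w\rfloor$. Greedily choose a code in $\mathbb Z_q^w$ with minimum distance at least $w/2$. It has at least $q^{w/2}2^{-w}=n^{1/20-o(1)}$ words, and at most $q^w\le n^{1/10}$. A step uses $w+2$ consecutive positions, of which the first two are fresh. If the others are $i_1,\dots,i_w$, each codeword $\theta$ gives the menu entry

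$$\varphi(W)=\frac{2\pi}{q}\sum_{r=1}^w\theta_rW[i_r].$$

There is room for $T=\Omega(n\log\log n/\log n)$ steps.

**Menus in the Free Model.** Let $M=\lceil n^{1/10}\rceil$. We divide the positions into groups of size $4M$, each of which serves a *round* of $M$ steps. Half of a group supplies the fresh positions, and the other half is the *pool*. The menu consists of the functions $\varphi(W)=\pi W[i]$, where $i$ is a pool position that has not yet been read. It has between $M$ and $2M$ entries. There is room for $T=\Omega(n)$ steps.

> **Algorithm 1:** Moving Barrier Learning.
>
> **Data:** A sample, a labeling, and a choice of model.
>
> **Result:** A read-once program of dimension 3, or failure.
>
> 1. Let $B$ be a tilt by $\pi/2$.
> 2. Repeat $T$ times:
>    - Append the turn given by the next two fresh positions.
>    - Append the menu turn and the tilt in $\{0,\alpha\}$ that together maximize $\beta$.
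>    - If $\beta\ge1/10$, return $B$.
> 3. Report failure.

Since the tilt may be zero, the barrier never decreases.

### 3.2. Raising the Barrier

Consider the configuration before a step. Put $K=\log n$, $d_j=h_j-\beta$ and $v_j=d_j^{-5}z_j$. We call $j$ *far* if $d_j\ge1/2$, *light* if $K^{-1/2}\le d_j<1/2$, and *heavy* otherwise. Let

$$A^2=\sum_{j\text{ light}}|v_j|^2,\qquad A'^2=\sum_{j\text{ heavy}}|v_j|^2 .$$

The menu is *separated* if $A^2<m$, or if all distinct entries $\varphi,\varphi'$ satisfy

$$\sum_{j\text{ light}}|v_j|^2\,\big|e^{\mathrm i\varphi(W_j)}-e^{\mathrm i\varphi'(W_j)}\big|^2\ge A^2/2. \tag{3}$$

**Lemma 1.** *With high probability, the menu is separated at every step.*

*Proof.* For distinct entries and uniform $W$, we have $|\mathbb E\,e^{\mathrm i(\varphi(W)-\varphi'(W))}|\le1/2$. Indeed, this quantity is zero in the free model, and at most $\cos(\pi/q)^{w/2}\le e^{-\pi^2/4}$ in the ordered model.

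Suppose that the configuration is independent of the positions used by the menu, and that $A^2\ge m$. The left side of (3) then has conditional mean at least $A^2$. Light indices satisfy $|v_j|^2\le K^5$. By Hoeffding's inequality, (3) fails with probability $\exp(-\Omega(m/K^5))$.

In the ordered model this independence holds, and a union bound finishes the proof. In the free model, fix a step and a list of choices for the earlier steps of its round. There are at most $(4M)^M$ such lists. The configuration produced by a fixed list is independent of the pool positions outside that list. Since $M\log M=o(m/K^5)$, a union bound over steps, lists and pairs of entries applies. ∎

We next use Sudakov minoration for Bernoulli processes (Talagrand, 2021, Section 6.4). Suppose that real vectors $t_1,\dots,t_J$ have pairwise Euclidean distance at least $a$ and entries of absolute value at most $b$. Then a uniform sign vector $\epsilon$ satisfies

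$$\mathbb E\max_r\langle\epsilon,t_r\rangle=\Omega\big(\min\{a\sqrt{\log J},\,a^2/b\}\big). \tag{4}$$

**Lemma 2.** *Suppose that $|\beta|\le1/5$ and that the menu is separated. With probability $\Omega(1)$ over the two fresh positions, the step raises the barrier by at least $\alpha^2$.*

*Proof.* If $j$ is not far, then $|h_j|\le0.7$, so $|v_j|^2\ge d_j^{-10}/2$. Put $G=\sqrt K A+A'$.

Far indices contribute at most $16m$ to (2). If $A^2<m$, light indices contribute at most $2m$. Heavy indices then contribute at least $2m$, and so $A'^2\ge K^3m$. It follows that $G\ge\sqrt{Km}$ in all cases, and that $G\le2A'$ when $A^2<m$.

For a menu entry $\varphi$, define

$$\Lambda(\varphi)=\operatorname{Re}\sum_j\xi_je^{\mathrm i\varphi(W_j)}v_j .$$

Choose $\varphi$ to maximize the part of this sum that comes from light indices. That part is a Bernoulli process in the signs of $\operatorname{Re}\xi_j$ and $\operatorname{Im}\xi_j$. Its coefficient vectors have norm $A/\sqrt2$ and entries bounded by $K^{5/2}$.

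If $A^2\ge m$, these vectors are $A/2$ apart by (3). By (4), the maximum has mean $\Omega(\sqrt KA)$. By the Efron–Stein inequality, it has variance $O(A^2)$. It is therefore $\Omega(\sqrt KA)$ with probability at least $1/2$. If $A^2<m$, the maximum is nonnegative with probability at least $1/2$, by symmetry.

Given the light $\xi_j$, the rest of $\Lambda(\varphi)$ is a weighted sum of independent signs with variance at least $A'^2/2$. By symmetry and the Paley–Zygmund inequality, it is $\Omega(A')$ with probability $\Omega(1)$. In both cases, $\Lambda(\varphi)=\Omega(G)$ with probability $\Omega(1)$.

On this event, turn by $\varphi$, tilt by $\alpha$, and replace $\beta$ by $\beta+\alpha^2$. Each $d_j$ changes by

$$\sin\alpha\cdot\operatorname{Re}\big(\xi_je^{\mathrm i\varphi(W_j)}z_j\big)+O(\alpha^2).$$

This is $o(d_j)$, because (2) gives $d_j\ge(10^4m)^{-1/4}$. By Taylor's formula and the bound $d_j\le2$, the left side of (2) changes by

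$$-4\sin\alpha\cdot\Lambda(\varphi)+O\Big(\alpha^2\sum_jd_j^{-6}\Big). \tag{5}$$

By (2), the sum of $d_j^{-2}$ is $O(m)$ over light indices and $O(m/K)$ over heavy indices. The Cauchy–Schwarz inequality gives

$$\sum_jd_j^{-6}=O\big(m+A\sqrt m+A'\sqrt{m/K}\big)=O\big(G\sqrt{m/K}\big).$$

Hence (5) is at most $\alpha G\,(-\Omega(1)+O(\gamma))$, which is negative for small $\gamma$. The left side of (2) increases with $\beta$, so the new barrier is at least $\beta+\alpha^2$. ∎

Combining the two lemmas gives the guarantee for the algorithm.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $n\le m\le\varepsilon_0n\log n$ in the free model, or $n\le m\le\varepsilon_0n\log\log n$ in the ordered model. For every labeling $y\in\{0,1\}^m$, with high probability over a random sample, Algorithm 1 returns a program of dimension 3 that fits $y$ with error $0$ and margin $1/3$. The algorithm is deterministic and runs in time $mn^{1.1}\log^{O(1)}n$.*

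*Proof.* Expose all menu positions first, and then the fresh positions step by step. Call a step good if it raises the barrier by at least $\alpha^2$, if its menu is not separated, or if the algorithm has already stopped. By Lemma 2, each step is good with conditional probability $\Omega(1)$. With high probability, $\Omega(T)$ steps are good and, by Lemma 1, all menus are separated. Since $T\alpha^2=\Omega(\gamma^2/\varepsilon_0)$, the barrier reaches $1/10$ when $\varepsilon_0$ is small.

Each step tries $O(n^{1/10})$ options on $m$ points. The barrier is monotone in the heights and commutes with a common shift, so it is 1-Lipschitz in the maximum norm. Turns and tilts are isometries. Thus $O(\log n)$-bit arithmetic and bisection compute every barrier to within $n^{-2}=o(\alpha^2)$. The total loss is $o(1)$, and the final margin is at least $0.4-o(1)$. ∎

## 4. An Upper Bound on the Number of Labelings

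The usual way to count the labelings realized by a parametrized family is to count sign patterns. If $J\ge v$, then $J$ real polynomials of degree at most $d$ in $v$ variables have at most

$$(8edJ/v)^v \tag{6}$$

sign patterns in $\{-,0,+\}^J$ (Warren, 1968; Goldberg & Jerrum, 1995). Applied directly, this bound charges $\log n$ for each parameter. In this section we use unitarity to halve that cost.

**Normal Form.** Consider an ordered program with instructions $A_1,\dots,A_n$. Put $V_0=I$, $V_i=A_1(0)\cdots A_i(0)$ and $U_i(x)=V_{i-1}A_i(x)V_i^{-1}$. Then $U_i(0)=I$, and

$$value(B,W)=U_1(W[1])\cdots U_n(W[n])\,V_n .$$

Write $U_i(x)=\exp H_{i,x}$, where $H_{i,x}$ is skew-Hermitian of norm at most $\pi$ and $H_{i,0}=0$. The real coordinates of the matrices with $x\ne0$ form a vector $\theta\in[-\pi,\pi]^N$, where $N=2\kappa_0n$. Let $P_W(\theta)=\prod_i\exp H_{i,W[i]}$. This is an entire function of $\theta$.

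**Lemma 4.** *For every sample, every $\theta\in[-\pi,\pi]^N$ and every integer $r\geq 1$, there is a point $\theta^0\in n^{-1/2}\mathbb Z^N\cap[-4,4]^N$ with the following property. If $Q_j$ is the Taylor polynomial of degree $r$ of $P_{W_j}$ at $\theta^0$, then $\|Q_j(\theta)-P_{W_j}(\theta)\|=O(m2^{-r})$ for all $j$.*

*Proof.* Round each coordinate of $\theta$ to an adjacent grid point, independently and without bias. Write the result as $\theta^0=\theta+\Delta$. Fix $j$, and put $g(t)=P_{W_j}(\theta+t\Delta)$ for $t\in\mathbb C$.

For $|t|\le3$, the $n$ factors of $g(t)$ are independent and have the form $F_i=U_i+tL_i+O(1/n)$. Here $U_i$ is a fixed unitary matrix, and $L_i$ has mean zero and norm $O(n^{-1/2})$. Thus $\mathbb E F_iF_i^*\preceq(1+O(1/n))I$. Taking expectations one factor at a time gives $\mathbb E\,g(t)g(t)^*\preceq O(1)I$, and so $\mathbb E\|g(t)\|=O(1)$.

Let $g_0,g_1,\dots$ be the Taylor coefficients of $g$ at $t=1$. Cauchy's formula on the circle $|t-1|=2$ gives $\mathbb E\|g_p\|=O(2^{-p})$. Since

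$$P_{W_j}(\theta)-Q_j(\theta)=\sum_{p>r}(-1)^pg_p,$$

the expected error is $O(2^{-r})$. Sum over $j$, and fix a rounding for which the sum is at most its mean. ∎

**Proposition 5.** *Suppose that $m/n\to\infty$ and $\exp(-n^{o(1)})\le\delta\le1$. On any sample, the number of labelings that can be fitted with error $\rho$ and margin $\delta$ is at most*

$$|\mathcal H|\;n^{(\kappa+o(1))n}\,e^{o(m)}.$$

*Without a margin requirement, the same bound holds with $\kappa+\kappa_0$ in place of $\kappa$.*

*Proof.* There are $n!\le n^n$ reading orders, so it suffices to treat the ordered model.

The function $\mathsf{MD}$ is Lipschitz on bounded sets. By Lemma 4, for some $r=O(\log(m/\delta))$, replacing $P_{W_j}(\theta)$ by $Q_j(\theta)$ changes every distance to a class matrix by less than $\delta/2$. This preserves the class of each string that has margin $\delta$.

There are $O(\sqrt n)^N$ choices of $\theta^0$. For each of them, the new classes are determined by the signs of the $O(m)$ polynomials

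$$\mathsf{MD}(Q_j(\theta)V_n,X_a)-\mathsf{MD}(Q_j(\theta)V_n,X_{a'}).$$

These have degree $O(r)$ in the $N+O(1)$ real coordinates of $\theta$, $V_n$ and the class matrices. By (6), they have at most $(rm/n)^{O(n)}\le n^{o(n)}e^{o(m)}$ sign patterns. Each pattern determines a labeling, and every fitted labeling is within Hamming distance $\rho m$ of one of these. This proves the first claim.

For the second claim, write each $U_i(x)$ with $x\neq0$ as $\omega(I+H)(I-H)^{-1}$, where $H$ is skew-Hermitian and $\omega^{k+1}=1$. This is possible whenever $-\omega$ is not an eigenvalue of $U_i(x)$, which holds for at least one such $\omega$. There are $2^{O(n)}$ choices of the roots. After multiplication by the positive number $\prod|\det(I-H)|^2$, each difference of distances becomes a polynomial of degree $O(n)$ in $N+O(1)$ variables. Now (6) gives $O(m)^{N+O(1)}\le n^{(2\kappa_0+o(1))n}e^{o(m)}$ patterns. ∎

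## 5. A Sharp Threshold for Random Datasets

In this section we match the first bound of Proposition 5. We construct $n^{(\kappa-o(1))n}$ programs whose outputs on a random string are nearly pairwise independent. A second moment argument shows that they reach a noticeable fraction of all targets in $U(k)^m$. A few more positions then suffice to approximate every target.

### 5.1. Mixers and Characters

**Lemma 6.** *There is an ordered program on $\ell=O(\log n)$ symbols whose value on a uniform string can be coupled with a Haar random matrix so that the two are within distance $n^{-2}$ with probability at least $1-n^{-3}$.*

*Proof.* Partition $U(k)$ into $n^{O(1)}$ measurable cells of diameter at most $n^{-2}$. Choose all $s\ell$ instruction matrices independently from $\mu$. The values on two distinct strings are independent and Haar distributed, as one sees by conditioning on all instructions except one at which the strings differ.

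The fraction of strings whose value lies in a cell $C$ therefore has mean $\mu(C)$ and variance at most $s^{-\ell}$. The expected total variation distance between the two distributions on cells is at most $n^{O(1)}s^{-\ell/2}$. This is below $n^{-3}$ for a suitable $\ell=O(\log n)$. Fix instructions that achieve this bound, and couple the cells optimally. ∎

We call this program a *mixer*, and the coupled Haar matrix its *ideal value*.

For an irreducible unitary representation $\sigma$ of $U(k)$, let $\tau_\sigma=\operatorname{tr}\sigma/\dim\sigma$. The next estimate is uniform in $\sigma$. Its proof uses the standard device of generating a compact group by conjugates of one element (see, e.g., Nikolov & Segal, 2012).

**Lemma 7.** *If $\dim\sigma\ge2$, $g\in SU(k)$ and $\|g-I\|\le1/k$, then*

$$|\tau_\sigma(g)|\le1-\frac{\|g-I\|^2}{16\pi^2k^2}.$$

*Proof.* We may assume $g\ne I$. Let $\|M\|_2^2=\operatorname{tr}(M^*M)/\dim\sigma$ and $\lambda(h)=\|\sigma(h)-I\|_2$. The function $\lambda$ is subadditive and invariant under conjugation. Scalar matrices act by scalars, so the restriction of $\sigma$ to $SU(k)$ is irreducible and nontrivial. Hence $\lambda^2=2-2\operatorname{Re}\tau_\sigma$ has mean $2$ on $SU(k)$.

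The eigenvalues of $g$ have arguments of absolute value at most $\pi/(2k)$. Since $\det g=1$, these arguments sum to zero. The difference $\beta$ between the largest and the smallest therefore satisfies $\|g-I\|\le\beta\le\pi/2$.

Let $\nu=(2-2|\tau_\sigma(g)|)^{1/2}$. Then $\|\sigma(g)-zI\|_2=\nu$ for some scalar $z$ of modulus one. Consequently, every commutator $ghg^{-1}h^{-1}$ has $\lambda\le2\nu$. Write $D(\alpha)=\mathrm{diag}(e^{\mathrm i\alpha},e^{-\mathrm i\alpha},1,\dots,1)$. Taking $h$ to swap the two extreme eigenvectors of $g$ gives $\lambda(D(\beta))\le2\nu$.

Now work in the upper left copy of $SU(2)$, where the trace determines the conjugacy class. As $h$ varies over this connected group, $D(\beta)hD(\beta)h^{-1}$ takes the values $I$ and $D(2\beta)$. It thus meets the class of each $D(\alpha)$ with $|\alpha|\le2\beta$, and these elements have $\lambda\le4\nu$.

An arbitrary $D(\alpha)$ is a product of at most $\pi/\beta$ of these elements. Every element of $SU(k)$ is conjugate to a diagonal matrix, and hence is a product of $k-1$ conjugates of matrices $D(\alpha)$. Therefore $\sqrt2\le4\pi k\nu/\beta$, which gives the claim. ∎

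### 5.2. A Nearly Independent Family of Programs

**Layout.** Let $L=\lceil\log^2n\rceil$ and $t=\lceil\log^6n\rceil$. The first $t\ell$ positions carry $t$ mixers, which we call *switches* and set aside until Section 5.3. They are followed by $b=\lfloor(n-t\ell)/(L+\ell)\rfloor$ segments. Each segment consists of $L$ *payload* positions and then a mixer. There are $n'=bL=(1-o(1))n$ payload positions.

**Skeletons.** Suppose that $k\ge2$, and let $\gamma=n^{-1/2}\log^3n$. Choose a maximal $\gamma$-separated set containing $I$ in the ball of radius $\log^{-3}n$ about $I$ in $SU(k)$. Let $\Gamma$ be this set with $I$ removed. Comparing volumes gives $|\Gamma|=n^{(k^2-1)/2-o(1)}$.

A *skeleton* divides the payload positions into a sequence of $b$ blocks of size $L$. In the ordered model these are the blocks of the layout, and in the free model they are arbitrary. A skeleton also specifies a matrix $U_i(x)\in\Gamma$ for every payload position $i$ and every symbol $x\ne0$. We put $U_i(0)=I$. Let $P_u(W)$ be the product of the matrices $U_i(W[i])$ over the $u$-th block, in increasing order of $i$.

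Since $n'!/(L!)^b=n^{(1-o(1))n}$, the number of skeletons is $n^{(\kappa-(s-1)/2-o(1))n}$ in both models. Two skeletons *differ at $u$* if their $u$-th blocks have different positions or different matrices. A block has $n^{O(L)}$ possible contents, so at most $2^bn^{O(Lb/\log n)}=e^{O(n)}$ skeletons differ from a given one at fewer than $b/\log n$ blocks. A greedy choice gives a set $\mathcal F_1$ of $n^{(\kappa-(s-1)/2-o(1))n}$ skeletons, any two of which differ at $b/\log n$ or more blocks.

For $k=1$, we let $\mathcal F_1$ consist of one skeleton, all of whose matrices are $1$.

**Phases.** Let $q=\Theta(\sqrt n/\log^2n)$ be prime. A *phase vector* $f$ specifies a function $f_i:[\![s]\!]\to\mathbb Z_q$ with $f_i(0)=0$ for every payload position $i$. We write $f(W)=\sum_if_i(W[i])$. The same greedy argument gives a set $\mathcal F_2$ of $n^{((s-1)/2-o(1))n}$ phase vectors, any two of which differ at $n/\log n$ or more positions.

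**The Family.** Let $\mathcal F=\mathcal F_1\times\mathcal F_2$, so that $|\mathcal F|=n^{(\kappa-o(1))n}$. An element $\theta\in\mathcal F$ defines a read-once program that reads its first block, the mixer of the first segment, its second block, and so on. At a payload position $i$, it applies $e^{2\pi\mathrm if_i(x)/q}U_i(x)$. If the mixers are replaced by their ideal values $M_1,\dots,M_b$, the value of the program becomes

$$Y_\theta=e^{2\pi\mathrm if(W)/q}\,P_1(W)M_1\cdots P_b(W)M_b .$$

For uniform $W$, the $M_u$ are independent Haar matrices, independent of the payload symbols. They are shared by all $\theta$.

**Target Sets.** Let $\omega=e^{2\pi\mathrm i/c}$ and $X_a=\mathrm{diag}(\omega^a,1,\dots,1)$. For a small constant $\eta>0$, let

$$S_a=\{Y\in U(k):\ |Y_{11}|\ge\eta,\ \ |\arg(\omega^{-a}Y_{11})|\le\pi/c-\eta\}=X_aS_0.$$

Put $p_0=\mu\{|Y_{11}|\ge\eta\}$ and $p=\mu(S_a)=p_0(1/c-\eta/\pi)$. For $a'\ne a$, the difference

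$$\mathsf{MD}(Y,X_{a'})-\mathsf{MD}(Y,X_a)=2\operatorname{Re}\big((\omega^{-a}-\omega^{-a'})Y_{11}\big)$$

is positive on $S_a$. By compactness, there is $\delta=\delta(\eta)>0$ such that it is at least $\delta$ whenever $Y$ is within distance $\delta$ of $S_a$.

**Lemma 8.** *Let $W$ be uniform, and let $T$ be an independent Haar matrix. For distinct $\theta,\theta'\in\mathcal F$ and all $a,a'\in[\![c]\!]$,*

$$\Pr[TY_\theta\in S_a,\ TY_{\theta'}\in S_{a'}]\le O\!\left(\frac{\log^4n}{n}\right)+\begin{cases}p^2&\text{if the skeletons are distinct,}\\p^2/p_0&\text{if they are equal.}\end{cases}$$

*Proof.* We mark the objects belonging to $\theta'$ with primes.

*Equal skeletons.* Here $Y_{\theta'}=e^{\mathrm i\varphi}Y_\theta$, where $\varphi=2\pi(f'(W)-f(W))/q$. Given $W$, the matrix $TY_\theta$ is Haar distributed. Its upper left entry has a uniform argument, independent of its modulus. The probability is thus $p_0$ times the expected overlap of two arcs of normalized length $p/p_0$, one of them shifted by $\varphi$. Expanding the indicators of the arcs in Fourier series bounds it by

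$$p^2/p_0+\sum_{r\ne0}r^{-2}\,|\mathbb E\,e^{\mathrm ir\varphi}|.$$

The multiples of $q$ contribute $O(q^{-2})=O(\log^4n/n)$. For any other $r$, the expectation factors over positions. Each position with $f_i\ne f_i'$ contributes an average of $s$ roots of unity of order dividing $q$, not all equal. Such an average has modulus $1-\Omega(q^{-2})$. Hence $|\mathbb E\,e^{\mathrm ir\varphi}|\le\exp(-\Omega(\log^3n))$.

*Distinct skeletons.* Here $k\ge2$. Let $\Delta_u=P_u(W)^{-1}P'_u(W)\in SU(k)$, and note that $\|\Delta_u-I\|\le2L\log^{-3}n\le1/k$. We first show that, if the skeletons differ at $u$, then

$$\Pr\big[\|\Delta_u-I\|\ge\gamma/4\big]\ge1/s. \tag{7}$$

It suffices to find a position $i$ and a symbol $x$ such that changing $W[i]$ from $0$ to $x$ moves $\Delta_u$ by at least $\gamma/2$, whatever the other symbols are.

If the blocks have different positions, take $x=1$ and a position $i$ that belongs to the first block only. The change moves $P_u$ by $\|U_i(1)-I\|\ge\gamma$ and leaves $P'_u$ fixed.

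Otherwise, choose $i$ in the block and $x$ to maximize $d=\|U_i(x)-U'_i(x)\|$, so that $d\ge\gamma$. Write $U=U_i(x)$ and $U'=U_i'(x)$. Let $Q$ and $Q'$ be the products over the positions of the block that precede $i$, and put $E=Q^{-1}Q'$. By the choice of $d$, we have $\|E-I\|\le Ld$. The change moves $\Delta_u$ by

$$\|U^{-1}EU'-E\|=\|EU'-UE\|\ge d-\|EU-UE\|\ge d-2\|E-I\|\,\|U-I\|\ge d/2 .$$

This proves (7).

The number of blocks with $\|\Delta_u-I\|\ge\gamma/4$ therefore has mean at least $b/(s\log n)=\Omega(n/\log^3n)$. Changing one symbol changes this number by at most two. By McDiarmid's inequality, it is at least half its mean, except with probability $\exp(-\Omega(n/\log^6n))$. Lemma 7 now gives

$$\mathbb E\prod_{u=1}^b|\tau_\sigma(\Delta_u)|\le\exp(-\Omega(\log^3n)), \tag{8}$$

uniformly over irreducible $\sigma$ with $\dim\sigma\ge2$.

By Schur's lemma, a Haar matrix $M$ satisfies $\mathbb E\,\sigma(M^{-1}\Delta M)=\tau_\sigma(\Delta)I$. Fix the payload symbols, and average $\sigma(Y_\theta^{-1}Y_{\theta'})$ over $M_1$, then over $M_2$, and so on. The result is $\prod_u\tau_\sigma(\Delta_u)\,I$, times a scalar of modulus one that comes from the phases. Thus $\mathbb E\,\sigma(Y_\theta^{-1}Y_{\theta'})=t_\sigma I$, where $|t_\sigma|$ is bounded by (8) if $\dim\sigma\ge2$.

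The probability in the lemma equals

$$\int 1_{S_a}(h)\;\mathbb E\,1_{S_{a'}}(hY_\theta^{-1}Y_{\theta'})\,d\mu(h).$$

Decompose both indicators by the Peter–Weyl theorem. The expectation multiplies the component belonging to $\sigma$ by $t_\sigma$. The trivial representation contributes $p^2$. The other one-dimensional representations are nonzero powers of the determinant. They contribute nothing, because $S_a$ is invariant under right multiplication by $\mathrm{diag}(1,\dots,1,z)$ for $|z|=1$. By (8) and the Cauchy–Schwarz inequality, all remaining components together contribute $\exp(-\Omega(\log^3n))$. ∎

### 5.3. Realizing Every Labeling

Let $m^*=\kappa\,n\log n/R(\rho)$.

**Proposition 9.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds for $m\le(1-\varepsilon)m^*$. With high probability, every labeling of a random sample can be fitted with error $\rho$ and margin $\delta$.*

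*Proof.* Apply Lemma 6 independently to every mixer on every string. There are at most $nm=o(n^3)$ such pairs, so with high probability all couplings succeed. The true and ideal values of any program built from the layout then differ by at most $1/n$ on every string of the sample.

We work in the group $U(k)^m$ with its Haar measure. Let $\mathbf Y_\theta$ be the tuple of ideal values of $\theta$ on the sample. Define

$$\Sigma=\bigcup_{a\in\mathcal H}S_{a_1}\times\dots\times S_{a_m},\qquad Z(\mathbf T)=\big|\{\theta\in\mathcal F:\ \mathbf T\mathbf Y_\theta\in\Sigma\}\big|.$$

For every sample, $\int Z=|\mathcal F||\mathcal H|p^m$. The $m$ coordinates are independent, and $m=O(n\log n)$. Lemma 8 therefore gives

$$\frac{\mathbb E\int Z^2}{(\int Z)^2}\le\frac1{|\mathcal F||\mathcal H|p^m}+e^{O(\log^5n)}\left(1+\frac{p_0^{-m}}{|\mathcal F_1|}\right).$$

As $\eta\to0$, we have $p\to1/c$ and $p_0\to1$. By (1), a small enough constant $\eta$ makes the first term at most $1$. It also ensures that $p_0^{-m}\le|\mathcal F_1|$, since $|\mathcal F_1|\ge n^n$ for $k\ge2$ and $p_0=1$ for $k=1$. Fix such an $\eta$, and let $\delta=\delta(\eta)$.

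By the Cauchy–Schwarz inequality, the set $\mathcal A_0=\{Z>0\}$ has measure at least $(\int Z)^2/\int Z^2$. By Markov's inequality, this is at least $e^{-O(\log^5n)}$ with probability $1-1/n$.

We now use the switches. Each switch may be kept or replaced by identity instructions. Let $\mathbf g_1,\dots,\mathbf g_t$ be their tuples of ideal values, numbered from right to left. These are independent Haar elements of $U(k)^m$, and they are independent of $\mathcal A_0$. Put

$$\mathcal A_i=\mathcal A_{i-1}\cup\mathcal A_{i-1}\mathbf g_i^{-1}.$$

If $\mathbf T\in\mathcal A_t$, some choice of switches and of $\theta$ gives a program whose tuple $\mathbf V$ of ideal values satisfies $\mathbf T\mathbf V\in\Sigma$.

Let $u$ and $u'$ be the measures of the complements of $\mathcal A_{i-1}$ and $\mathcal A_i$. Given $\mathcal A_{i-1}$, we have $\mathbb Eu'=u^2$ and $2u-1\le u'\le u$. We claim that $u'\le u^{5/4}$ with probability at least $1/3$. For $u\le1/2$, this follows from Markov's inequality. For $1/2<u<1$, the variable $(u-u')/(1-u)$ lies in $[0,1]$ and has mean $u>1/2$. It is thus at least $1/4$ with probability at least $1/3$, and in that case $u'\le1-\frac54(1-u)\le u^{5/4}$.

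With high probability, this decrease occurs for at least $t/4$ switches. The complement of $\mathcal A_t$ then has measure at most

$$\exp\big(-(5/4)^{t/4}e^{-O(\log^5n)}\big)\le\exp(-n^2).$$

A product of $m$ balls of radius $\delta/2$ has measure $e^{-O(m)}$, so every such product meets $\mathcal A_t$.

Finally, let $y$ be any labeling. Choose $\mathbf T\in\mathcal A_t$ with $\|T_j-X_{y_j}^{-1}\|\le\delta/2$ for all $j$, and take a program with $\mathbf T\mathbf V\in\Sigma$. For all but at most $\rho m$ indices, $T_jV_j\in S_0$, and so $V_j$ is within $\delta/2$ of $S_{y_j}$. The true value on $W_j$ is then within $\delta$ of $S_{y_j}$, which gives margin $\delta$. ∎

Propositions 5 and 9, together with (1), give our main theorem.

**Theorem 10.** *Fix $k\ge1$, $s,c\ge2$, $\rho\in[0,1-1/c)$ and $\varepsilon\in(0,1)$. Let $\kappa=(s-1)k^2/2$ for ordered programs, and $\kappa=(s-1)k^2/2+1$ for free programs with $k\ge2$. Put*

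$$m^*=\frac{\kappa\,n\log n}{R(\rho)}.$$

1. *There is a constant $\delta>0$ such that, for $m\le(1-\varepsilon)m^*$, with high probability every labeling of a random sample is fitted with error $\rho$ and margin $\delta$ by a read-once program of dimension $k$.*
2. *For $m\ge(1+\varepsilon)m^*$ and any sample, only an $e^{-\Omega(m)}$ fraction of the labelings can be fitted with error $\rho$ and margin $\exp(-n^{o(1)})$.*
3. *For $m\ge2(1+\varepsilon)m^*$, the conclusion of part 2 holds with no margin requirement.*

For $c=2$, the ordered programs of Proposition 9 classify by the sign of $\operatorname{Re}Y_{11}$. This is a real tensor train of order $n$, mode size $s$ and bond dimension $2k$. Such classifiers therefore have VC dimension at least $(\frac12-o(1))(s-1)k^2n\log_2n$. For fixed $s$ and $k$ and large $n$, this matches the upper bound $O(sk^2n\log n)$ of Khavari & Rabusseau (2021) up to an absolute constant.

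## 6. Explicit Datasets that Require Large Dimension

The randomness of the sample is essential in Theorems 3 and 10. To see this, we use the theorem of Forster (2002) that a real matrix with the sign pattern of a $J\times J$ Hadamard matrix has rank at least $\sqrt J$. Its application to branching programs goes back to Forster et al. (2001).

For a perfect square $r$, let $E$ be the edge set of the Margulis expander on $r$ vertices, with loops and repeated edges removed. This graph has bounded degree, and every bisection cuts $\Omega(r)$ edges (Hoory et al., 2006). Define $F_r(x)=\bigoplus_{\{i,j\}\in E}x_ix_j$.

**Theorem 11.** *Every read-once unitary branching program computing $F_r$ has dimension $2^{\Omega(r)}$, regardless of its reading order or gap. There are explicit $n$-datasets that can be fitted with error $0$ only in dimension $n^{\Omega(1)}$.*

*Proof.* Cut the reading order in the middle. Since the degree is bounded, the crossing edges contain an induced matching of size $t=\Omega(r)$. Setting all other variables to zero leaves the inner product modulo two of vectors $x,x'\in\{0,1\}^t$. The value of the program becomes a product $P(x)Q(x')$.

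The class is $1$ exactly when $\mathsf{MD}(PQ,X_0)-\mathsf{MD}(PQ,X_1)>0$. After we subtract a small positive constant, these differences form a matrix with a Hadamard sign pattern. Each column is a polynomial of degree at most two in the $2k^2$ real coordinates of $P(x)$. Hence $(2k^2+1)^2\ge2^{t/2}$.

For the second claim, let $r$ be the largest square not exceeding $\log_2n$. Give each string $x0^{n-r}$ the label $F_r(x)$, and fill both classes up to size $n$ with the lexicographically first unused strings. A program that fits this dataset computes $F_r$ when its last $n-r$ input bits are set to zero. ∎

## 7. Conclusion

In this work, we have determined the capacity of read-once unitary branching programs of fixed dimension. For all margins between $\exp(-n^{o(1)})$ and $o(1)$, they fit random data as well as an optimal code with $n^{\kappa n}$ codewords. Each essential real parameter contributes $\frac12\log_2n$ bits, and for $k\geq2$ the reading order contributes $\log_2n$ bits per position. For binary data and fixed $k\ge3$, a constant fraction of the capacity of the free model is attained in polynomial time.

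Three questions remain open. Can the factor of two in part 3 of Theorem 10 be removed? Can a polynomial-time algorithm fit $\omega(n\log\log n)$ random strings in the ordered model? And does the gradient heuristic of Díaz Andino et al. (2021) admit a guarantee like that of Theorem 3?
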